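# A square-root law for the re-uploading depth of quantum circuits and reset-gated recurrent maps

Claude

*Autonomous unpublished manuscript*

**Abstract**

The output of a data re-uploading circuit is a trigonometric polynomial, and that of a reset-gated quantum recurrent map with constant gate is a geometric mixture of such polynomials. This paper determines the price of the converse when the inputs enter only through rotations, the readout norm is limited, and qubits and input-independent operations are free. First, with integer encoding scales and readout norm $R$, where $mN\le R\le e^m$, it takes $\Theta(Nm^{3/2}/\sqrt{\log R})$ rotations to produce every polynomial bounded by $1$ of degree $N$ in each of $m$ variables. Counting frequencies demands only $Nm$. The lower bound holds for every order of the rotations and every fixed uniform error below $1$. For exact representation with fixed $R>1$ the number is $\Theta(Nm^{3/2})$. Second, recurrent maps with constant gate have a sharp critical depth. Approximating all geometric mixtures of degree $N$ and memory time $\tau$, with a readout that stays bounded as the error vanishes, takes $(1+o(1))\pi N\sqrt{\tau/2}$ rotations per step as $\tau\to\infty$. Third, in the same sense, the largest factor in depth that a quantum memory saves over a memory measured after every step is $(1+o(1))\pi\sqrt{\tau/2}$.

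**Keywords:** data re-uploading, fading memory, Fourier spectrum, quantum query complexity, sums of squares

## 1 Introduction

Let $\mathcal P(m,N)$ denote the set of real trigonometric polynomials

$$h(x)=\sum_{k\in\{-N,\dots,N\}^m}c_ke^{ik\cdot x},\qquad \sup_{x\in\mathbb R^m}|h(x)|\le1 .$$

A circuit that uploads each of $m$ inputs through $N$ qubit rotations and measures an observable of norm at most $1$ has its output in $\mathcal P(m,N)$ [13, 17]. For this reason quantum models are commonly described by their frequency sets.

Pawar, Devkar, Gabhane, Ambekar, Nivelkar and Bhirud [12] carry this description over to a recurrent map whose forget gate is a replacement channel. They bound its spectrum, its sensitivity and its truncation error. They conclude that it is contained in a classical trigonometric model, and ask when the containment is strict. Behind that question lies a more basic one: if a function obeys all of these bounds, how deep must a quantum model be to produce it?

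For one input the depth equals the degree [20]. It is shown here that for many inputs the depth per input must exceed the degree by about the square root of their number, whatever the architecture.

### 1.1 The model

Let $R_X(\theta)=e^{-i\theta X/2}$. The map of [12] acts on $n$ qubits through

$$S(x)=\bigotimes_{j=1}^nR_X(\lambda_jx),\qquad U(x)=W_LS(x)\cdots W_1S(x),$$

with fixed unitaries $W_l$. For a reference state $\sigma$, a constant gate $f\in[0,1)$ and a self-adjoint $O$,

$$\rho_0=\sigma,\quad \rho_t=U(x_t)\big(f\rho_{t-1}+(1-f)\sigma\big)U(x_t)^*,\quad y_T=\operatorname{Tr}(O\rho_T).\tag{1.1}$$

Its *depth* is $\Lambda=L\sum_j\lambda_j$. For integer scales this is the number of unit rotations per step.

Scales $\lambda_j=0$ are allowed here. They can be replaced by arbitrarily small positive scales, by splitting each layer into two halves and conjugating one half by $Z$ on those qubits.

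Let $H_f$ be a positive random integer with $\mathbb P(H_f>m)=f^m$, and write $\wedge$ for the minimum. The renewal representation [12, Proposition 3.2] reads $y_T=\mathbb E\,h_{H_f\wedge T}$. Here the *horizon function* $h_m$ is the expectation of $O$ after $m$ steps from $\sigma$ without a reset. It is always evaluated at the last $m$ inputs.

**Definition 1.1.** For $0<g<1$, let $\mathcal F(N,g)$ be the class of filters $F=(F_T)_{T\ge1}$ of the form

$$F_T=\mathbb E\,h_{H_g\wedge T},\qquad h_m\in\mathcal P(m,N).\tag{1.2}$$

The *memory time* is $\tau=1/\log(1/g)$.

This class contains every map (1.1) with integer scales, depth $N$, gate $g$ and $\|O\|\le1$. Its members obey the bounds proved for those maps in [12]. An input of age $j$ has Fourier coefficients at most $g^j$ at nonzero frequencies and, by Bernstein's inequality, sensitivity at most $Ng^j$. Truncation to $K$ inputs changes the output by at most $2g^K$.

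The lower bounds cover a wider model.

**Definition 1.2.** A *call* is a unitary $V(x)=\sum_a e^{i\mu_ax_{s_a}/2}E_a$, where the $E_a$ are orthogonal projections summing to the identity and $\mu_a\in\mathbb R$. Its cost is $\max_a|\mu_a|$. A *circuit* applies finitely many calls and input-independent channels to a fixed state of any finite dimension. Its output $y(x)$ is the expectation of an observable $O$, and its cost is the sum of the costs of its calls.

A circuit is *integral* if all $\mu_a$ are integers. It is *causal of depth $\Lambda$* if it makes calls involving only $x_1$, then only $x_2$, and so on, at cost at most $\Lambda$ per input.

The map (1.1), stopped at time $T$, is causal of depth $\Lambda$. General circuits may revisit inputs and may choose among them adaptively or in superposition.

### 1.2 Results

Let $Q(m,N,R,\varepsilon)$ be the least cost at which integral circuits with $\|O\|\le R$ approximate every member of $\mathcal P(m,N)$ uniformly within $\varepsilon$. Theorem 4.4 shows that for each fixed $\varepsilon\in[0,1)$,

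$$Q(m,N,R,\varepsilon)=\Theta\Big(\frac{Nm^{3/2}}{\sqrt{\log R}}\Big)\qquad(m\ge2,\ mN\le R\le e^m).\tag{1.3}$$

It also shows that $Q(m,N,R,0)=\Theta(Nm^{3/2})$ for each fixed $R>1$.

Theorem 5.2 finds the constant for recurrent maps. Put

$$\Lambda_*=\pi N\sqrt{\tau/2}.\tag{1.4}$$

At integer depth $\Lambda\ge4N$, the readout norm needed for error $\varepsilon$ on the hardest filters in $\mathcal F(N,g)$ satisfies, as $\varepsilon\to0$,

$$\frac{\log(\|O\|/\varepsilon)}{\log(1/\varepsilon)}=\max\Big\{1,\ \frac{\Lambda_*^2}{\Lambda^2}\big(1+O(N/\Lambda)\big)\Big\}+o(1).\tag{1.5}$$

Corollary 5.3 compares quantum and measured memory. Corollary 5.4 treats the question of [12] for inputs on a grid of $P$ points per period. At readout norm $1$ and integer scales, the horizon functions exhaust the functions bounded by $1$ exactly when $P\le\Lambda+1$.

Corollary 6.1 shows that bounded unbiased estimation on $\mathcal F(N,g)$ has worst-case expected cost of order $N\tau^{3/2}$, up to a factor $\sqrt{\log(N\tau)}$.

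### 1.3 Relation to earlier work

*Fourier models.* Schuld, Sweke and Meyer [17] realise arbitrary coefficients on the frequency set by using an unrestricted observable. One-variable synthesis and the limitations of a single qubit in several variables are treated in [20], and multivariable signal processing in [15]. Recent work concerns frequency sets and capacity [18], the cost of fixing the encoding scales [11], and re-uploading in reservoirs [7]. The law (1.3), which allows any number of qubits, and the threshold (1.4) do not appear to be known.

*Synthesis.* Proposition 3.1 combines two known ideas: the sine state of optimal phase estimation [6], and the inversion of a positive kernel used for sum-of-squares bounds by Laurent and Slot [10] and by Bach and Rudi [3]. The main contribution here is the proof that this construction is optimal.

*Polynomials and queries.* Quantum query algorithms are characterised by completely bounded forms [2]. Ambainis and Belovs [1] separated polynomial degree from query complexity exponentially, and Lemma 4.2 uses their device of equations with random right-hand sides. Tracking Fourier support goes back to Zhandry [21], and its use to compare uniform and planted inputs follows the approach of [4, 5].

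On $m$ Boolean inputs no query lower bound can exceed $m$. The step beyond that limit is Lemma 4.1, which hides $w$ bits in $O(w)$ angles so that recording them costs order $\sqrt w$ each.

**Remark 1.3** (Scope)**.** Only calls are charged, and the other operations need not be efficient. The lower bounds are worst-case statements, with hard functions obtained by random choice. They do not cover nonlinear classical preprocessing of the inputs, which includes input-dependent gates.

## 2 Preliminaries

Logarithms are natural. Below, a *polynomial* is a finite sum $\sum_ke^{ik\cdot x}v_k$ with frequencies $k\in\mathbb R^m$ and scalar or vector coefficients.

For a closed subgroup $X\subset\mathbb R^m$, averaging over growing boxes in $X$ defines a positive normalised mean on scalar polynomials. It sends $e^{ik\cdot x}$ to $1$ if this character is trivial on $X$, and to $0$ otherwise. The mean over $\mathbb R^m$ is written $\mathsf M$.

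After the initial state is purified and the channels are dilated, a circuit with $q$ calls has the form

$$\psi_t(x)=W_tV_t(x)\psi_{t-1}(x),\qquad y=\langle\psi_q,O\psi_q\rangle.\tag{2.1}$$

Here $\psi_0$ is a constant unit vector, the $W_t$ are constant unitaries, and $\|O\|$ is unchanged. If the cost is $Q$, every frequency of every $\psi_t$ satisfies $\|k\|_1\le Q/2$. For a causal circuit of depth $\Lambda$ it also satisfies $\|k\|_\infty\le\Lambda/2$.

**Lemma 2.1.** *The output of a circuit of cost less than $Nm$ is at uniform distance at least $1$ from $\cos(N\sum_sx_s)$.*

*Proof.* On the line $x=(t,\dots,t)$ the output has frequencies of modulus less than $Nm$. Its alternating mean over the points $t=\pi j/(Nm)$, $j\in\mathbb Z$, is therefore $0$. That of the cosine is $1$. □

The next lemma is a standard weak form of Kashin's theorem [9].

**Lemma 2.2.** *There is an integer $C_0\ge2$ such that for every $w\ge1$, with $p=C_0w$, some $A\in\{\pm1\}^{p\times w}$ satisfies $\|At\|_1\ge p\|t\|_2/4$ for all $t\in\mathbb R^w$.*

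*Proof.* Choose $A$ uniformly. For a unit vector $t$, the entries of $At$ are independent and uniformly subgaussian. By Khintchine's inequality their mean modulus lies in $[2^{-1/2},1]$. Thus $\|At\|_1/p\in[1/2,2]$ except with probability $2e^{-cp}$, for an absolute $c>0$.

For large $C_0$, some $A$ has this property throughout a $1/10$-net of the sphere of size at most $21^w$. On the whole sphere the maximum of $\|At\|_1/p$ is then at most $20/9$, and the minimum is at least $1/2-2/9>1/4$. □

## 3 Exact synthesis

For positive integers $N,\Lambda$ set

$$\eta=\frac{\pi^2N^2}{2(\Lambda+2)^2},\qquad\kappa=\frac1{1-\eta}.\tag{3.1}$$

**Proposition 3.1.** *Suppose $\eta<1$. There is a unit vector $\phi$ on $\Lambda$ qubits with the following property, where $\phi(x)=R_X(x)^{\otimes\Lambda}\phi$. Every $h\in\mathcal P(m,N)$ is the expectation in $\phi(x_1)\otimes\cdots\otimes\phi(x_m)$ of an observable of norm at most $\kappa^m$. The same expectation is obtained by measuring the factors separately and returning a function of the outcomes bounded by $\kappa^m$.*

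*Proof.* Choose orthonormal vectors $e_0,\dots,e_\Lambda$ with $R_X(x)^{\otimes\Lambda}e_j=e^{i(j-\Lambda/2)x}e_j$. Let $\phi=\sum_ja_je_j$, with $a_j$ proportional to $\sin\frac{\pi(j+1)}{\Lambda+2}$. The kernel $K(u)=|\sum_ja_je^{iju}|^2$ is even and has mean $1$. The mean of $K(u)\cos u$ is $\sum_ja_ja_{j+1}=\cos\frac\pi{\Lambda+2}$.

Put $P=\Lambda+N+1$. As $t$ runs over $P$ equally spaced angles, the vectors $P^{-1/2}\sum_je^{ijt}e_j$ define a measurement on the span of the $e_j$. In the state $\phi(x)$ the outcome $t$ has probability $K(x-t)/P$. For a trigonometric polynomial $v$ of degree at most $N$, the expectation of $v(t)$ is the convolution $(\mathcal Kv)(x)=(K*v)(x)$, since the quadrature is exact in degree less than $P$.

For real $v$, the function $\frac12(v(x+u)+v(x-u))$ is an algebraic polynomial of degree at most $N$ in $\cos u$, bounded by $\|v\|_\infty$. By Markov's inequality for derivatives, it differs from $v(x)$ by at most $N^2(1-\cos u)\|v\|_\infty$. Integration against $K$ gives

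$$\|v-\mathcal Kv\|_\infty\le N^2\Big(1-\cos\frac\pi{\Lambda+2}\Big)\|v\|_\infty\le\eta\|v\|_\infty .$$

Hence $\mathcal K$ is invertible in degree $N$, with $\|\mathcal K^{-1}\|\le\kappa$. Apply $\mathcal K^{-1}$ to $h$ in each variable in turn. The result $\tilde h$ is bounded by $\kappa^m$, and $\tilde h(t_1,\dots,t_m)$ has expectation $h(x)$. Summing it against the measurement operators gives the observable. □

## 4 The cost in arbitrary circuits

Let $I=[r]\times[w]$, regarded as $r$ rows of length $w$. For $B\subset I$ and $u\in\mathbb F_2^I$ put $\chi_B(u)=(-1)^{\sum_{e\in B}u_e}$. Call $b=\sum_B\hat b(B)\chi_B$ *row-multilinear* if every set $B$ that occurs has at most one point in each row.

The first lemma turns such a function into a member of $\mathcal P(m,N)$. It also assigns to each frequency $k$ a set $D(k)$, to be thought of as the bits recorded by $k$.

**Lemma 4.1** (Lifting)**.** *Let $m=C_0rw$. There are linearly independent vectors $(\omega_e)_{e\in I}$ in $\mathbb Z^m$, generating a lattice $\mathcal L$, and sets $D(k)\subset I$ for $k\in\mathbb R^m$, with the following properties.*

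*(a) If $b:\mathbb F_2^I\to[-1,1]$ is row-multilinear, then $h_b(x)=\sum_B\hat b(B)\prod_{e\in B}\cos(\omega_e\cdot x)$ lies in $\mathcal P(m,N)$.*

*(b) $D(\sum_et_e\omega_e)=\{e:t_e\text{ odd}\}$ for integers $t_e$. If $k-k'\in\mathcal L$, then $D(k-k')=D(k)\triangle D(k')$.*

*(c) Changing one coordinate of $k$ changes $D(k)$ in at most one row.*

*(d) $|D(k)|\le8\|k\|_1/(N\sqrt w)$.*

*Proof.* Split the $m$ coordinates into $r$ blocks of size $p=C_0w$, and take $A$ from Lemma 2.2. Let $\omega_{(i,j)}$ equal $N$ times column $j$ of $A$ on block $i$, and zero elsewhere.

Each product in (a) has at most one factor depending on a given variable, so its degree in that variable is at most $N$. A multilinear function bounded by $1$ on the vertices of a cube is bounded by $1$ on the cube. This proves (a).

In each coset of $NA\mathbb Z^w$ in $\mathbb R^p$ fix a representative of least $\ell_1$ norm. Write block $i$ of $k$ as $k^i=\bar k^i+NAt^i$, where $\bar k^i$ is the representative and $t^i\in\mathbb Z^w$. Put

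$$D(k)=\{(i,j):t^i_j\text{ odd}\}.$$

Properties (b) and (c) follow at once. By minimality, $\|NAt^i\|_1\le2\|k^i\|_1$. The number of odd entries of $t^i$ is therefore at most

$$\|t^i\|_1\le\sqrt w\,\|t^i\|_2\le\frac{4\sqrt w}{p}\|At^i\|_1\le\frac{8\|k^i\|_1}{N\sqrt w}.$$

Summing over $i$ gives (d). □

A *transversal* is a subset of $I$ with exactly one point in each row.

**Lemma 4.2** (Hidden tests)**.** *For $0<\gamma\le1/10$ there are $\alpha,\delta\in(0,1)$ and $C$ with the following property. Let $r\ge C\log(2w)$. Then $\delta r\ge1$, and there are a row-multilinear $b:\mathbb F_2^I\to[-1,1]$, partitions $\mathcal T_1,\dots,\mathcal T_J$ of $I$ into transversals, and probability measures $\nu_1,\dots,\nu_J$ on $\mathbb F_2^I$, such that:*

*(a) the uniform mean of $b$ is at most $-1+2\gamma$, and $\mathbb E_{\nu_j}b\ge1-6\gamma$ for every $j$;*

*(b) $\mathbb E_{\nu_j}\chi_B=0$ whenever $B\neq\emptyset$ meets every cell of $\mathcal T_j$ in at most $4\delta r$ points;*

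*(c) if $D\subset I$ and $|D|\le\alpha rw$, the fraction of $j$ for which $D$ meets some cell of $\mathcal T_j$ in more than $\delta r$ points is at most $2^{-\gamma r/2}$.*

*Proof.* By the Gilbert–Varshamov bound, for small $\delta$ and all large $r$ there is a linear code $\mathcal C\subset\mathbb F_2^r$ of dimension at most $\gamma r$ whose dual has minimum distance greater than $4\delta r$. Put $\alpha=\delta2^{-1/\delta}/e$ and $J=\lfloor2^{\gamma r}\rfloor$. Take $C$ so large that the code exists and

$$\delta r\ge1,\qquad4w\le2^{\gamma r/2},\qquad2^{-(1-2\gamma)r}\le\gamma .$$

Choose the $J$ partitions independently and uniformly. To each cell $\Gamma$ of each partition attach an independent uniform coset of $\mathcal C$. Say that $u$ *passes* this test if its restriction to $\Gamma$, indexed by rows, lies in the coset. There are $Jw$ tests.

A fixed $u$ passes the tests independently, each with probability at most $2^{-(1-\gamma)r}$. Let $s$ be the least integer greater than $w/(1-3\gamma)$. The probability that $u$ passes at least $s$ tests is at most

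$$\big(Jw2^{-(1-\gamma)r}\big)^s\le\big(2^{-(1-3\gamma)r}/4\big)^s\le2^{-rw}/4 .$$

Next fix $D$ with $|D|\le\alpha rw$. A random transversal meets $D$ in a sum of independent indicators with total mean at most $\alpha r$. By Chernoff's bound this sum exceeds $\delta r$ with probability at most $(e\alpha/\delta)^{\delta r}=2^{-r}$. The probability that at least $2w$ partitions contain such a cell is therefore at most

$$(Jw2^{-r})^{2w}\le2^{-rw}/16 .$$

There are $2^{rw}$ choices of $u$ and at most $2^{rw}$ choices of $D$, so some outcome avoids all these events. Fix it. Then (c) holds, because $2w/J\le2^{-\gamma r/2}$. Define

$$b(u)=-1+\frac{2(1-3\gamma)}w\,\#\{\text{tests passed by }u\}.$$

This function is row-multilinear and takes values in $[-1,1]$. Its uniform mean is at most $-1+2J2^{-(1-\gamma)r}\le-1+2\gamma$.

Let $\nu_j$ be uniform on the strings passing all $w$ tests of $\mathcal T_j$. On these strings $b\ge1-6\gamma$, which completes (a). Under $\nu_j$ the cells are independent, and each is uniform on a coset of $\mathcal C$. The bound on the dual distance gives (b). □

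**Proposition 4.3.** *In the setting of Lemmas 4.1 and 4.2 there are positive normalised means $\mathsf M_0,\mathsf M_*$ on polynomials such that $\mathsf M_*h_b-\mathsf M_0h_b\ge2-8\gamma$, while every circuit with $q$ calls and cost $Q\le\alpha Nrw^{3/2}/4$ satisfies*

$$|\mathsf M_*y-\mathsf M_0y|\le6q\|O\|\,2^{-\gamma r/4}.\tag{4.1}$$

*Proof. The means.* Let $X=\{x:\omega_e\cdot x\in\pi\mathbb Z\text{ for all }e\}$, and let $\mathsf M_0$ be the mean over $X$. The characters trivial on $X$ are those with $k\in2\mathcal L$. For $x\in X$ define $u(x)_e=\omega_e\cdot x/\pi\bmod2$. On $X$ one has $h_b=b\circ u$, and $e^{ik\cdot x}=\chi_{D(k)}(u(x))$ for $k\in\mathcal L$.

For $1\le j\le J$ let $\mathsf M_j$ be $\mathsf M_0$ weighted by the density $2^{rw}\nu_j(u(x))$. Expanding that density in characters gives

$$\mathsf M_je^{ik\cdot x}=\begin{cases}\mathbb E_{\nu_j}\chi_{D(k)},&k\in\mathcal L,\\0,&k\notin\mathcal L.\end{cases}\tag{4.2}$$

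The formula also holds for $j=0$, with $\nu_0$ uniform. Put $\mathsf M_*=J^{-1}\sum_{j\ge1}\mathsf M_j$. The assertion about $h_b$ follows from Lemma 4.2(a).

*Agreement on light frequencies.* Fix $j\ge1$. The *load* of $k$ is $\max_{\Gamma\in\mathcal T_j}|\Gamma\cap D(k)|$. Call a polynomial *light* if all its frequencies have load at most $2\delta r$. For light $\varphi,\varphi'$,

$$\mathsf M_j\langle\varphi,\varphi'\rangle=\mathsf M_0\langle\varphi,\varphi'\rangle.\tag{4.3}$$

To see this, consider a pair of frequencies $k,k'$. If $k-k'\notin\mathcal L$, it contributes zero to both sides. Otherwise $D(k-k')=D(k)\triangle D(k')$ meets every cell in at most $4\delta r$ points. By Lemma 4.2(b), the two means of $e^{i(k-k')\cdot x}$ are then both $1$ if this set is empty and both $0$ if it is not.

Write $\|\varphi\|_{(j)}^2=\mathsf M_j\|\varphi\|^2$, and likewise for the index $0$.

*Following the circuit.* Let $\Pi$ delete the frequencies of load greater than $\delta r$. With $\psi_t$ as in (2.1), put

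$$\zeta_t=\psi_t-\Pi\psi_t,\qquad\beta_{t,j}=\|\zeta_t\|_{(0)} .$$

Then $\zeta_0=0$, because $D(0)=\emptyset$. The polynomial

$$d_t=\Pi\psi_t-W_tV_t\Pi\psi_{t-1}=W_tV_t\zeta_{t-1}-\zeta_t\tag{4.4}$$

has two useful forms. Each term of a call changes one coordinate of a frequency, so by Lemma 4.1(c) it changes the load by at most $1\le\delta r$. The first form therefore shows that $d_t$ is light. By (4.3), the second form and pointwise unitarity,

$$\|d_t\|_{(j)}=\|d_t\|_{(0)}\le\beta_{t-1,j}+\beta_{t,j}.$$

The second form also gives $\|\zeta_t\|_{(j)}\le\|\zeta_{t-1}\|_{(j)}+\|d_t\|_{(j)}$. Hence $\|\zeta_q\|_{(j)}\le2\sum_{t=1}^q\beta_{t,j}$.

By (4.3), the function $\langle\Pi\psi_q,O\Pi\psi_q\rangle$ has the same mean under $\mathsf M_j$ and $\mathsf M_0$. The set $D(k)$ depends only on the class of $k$ modulo $2\mathcal L$, and distinct classes are orthogonal under $\mathsf M_0$. Thus $\|\Pi\psi_q\|_{(j)}=\|\Pi\psi_q\|_{(0)}\le1$. The Cauchy–Schwarz inequality now yields

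$$|\mathsf M_jy-\mathsf M_0y|\le2\|O\|\big(\|\zeta_q\|_{(j)}+\|\zeta_q\|_{(0)}\big)\le6\|O\|\sum_{t=1}^q\beta_{t,j}.\tag{4.5}$$

*Averaging over $j$.* Decompose $\psi_t$ into its classes modulo $2\mathcal L$. Their squared $\mathsf M_0$ norms sum to $1$ and do not depend on $j$. By Lemma 4.1(d), each class that occurs has

$$|D(k)|\le\frac{4Q}{N\sqrt w}\le\alpha rw .$$

By Lemma 4.2(c) it is deleted for at most a fraction $2^{-\gamma r/2}$ of the indices $j$. Hence $J^{-1}\sum_j\beta_{t,j}^2\le2^{-\gamma r/2}$, and averaging (4.5) gives (4.1). □

Part (iii) of the next theorem uses the following result of Grigoriev [8] and Schoenebeck [16]. For every integer $\Delta\ge1$ there is $\alpha'>0$ with this property. Draw $\Delta w$ independent uniform triples $B_i\subset[w]$ and signs $s_i$. With probability tending to $1$ as $w\to\infty$, there is a real function $\mathcal E$ on subsets of $[w]$ such that $\mathcal E(\emptyset)=1$, $\mathcal E(B_i)=s_i$ for all $i$, and the matrix $(\mathcal E(B\triangle B'))_{|B|,|B'|\le\alpha'w}$ is positive semidefinite.

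**Theorem 4.4** (Square-root law)**.** *Let $m\ge2$ and $N\ge1$.*

*(i) If $1<R\le e^m$, then $Q(m,N,R,0)\le5Nm^{3/2}/\sqrt{\log R}$.*

*(ii) For each $\varepsilon\in[0,1)$ there is $c_\varepsilon>0$ such that, for all $R\ge1$,*

$$Q(m,N,R,\varepsilon)\ge\frac{c_\varepsilon Nm^{3/2}}{\sqrt{\log(mNR)}}.$$

*(iii) For each $R\ge1$ there is $c_R>0$ such that $Q(m,N,R,0)\ge c_RNm^{3/2}$.*

*Proof.* (i) Apply Proposition 3.1 with $\Lambda=\lceil\pi N\sqrt{m/\log R}\,\rceil$. Then $\eta\le(\log R)/(2m)\le1/2$, so $\kappa^m\le e^{2\eta m}\le R$. The cost is $m\Lambda$.

(ii) Put

$$\gamma=\frac{1-\varepsilon}{10},\qquad r=\lceil C'\log(mNR)\rceil,\qquad w=\Big\lfloor\frac m{C_0r}\Big\rfloor,$$

where $C'$ is large in terms of $\gamma$. If $w=0$, the claim follows from Lemma 2.1. Otherwise apply Proposition 4.3 to the first $C_0rw$ inputs, with the rest set to zero.

Consider an integral circuit with $\|O\|\le R$ and cost at most $\alpha Nrw^{3/2}/4$. It has $q\le Nm^{3/2}$ nontrivial calls. For large $C'$ the right side of (4.1) is then at most $\gamma$. Consequently

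$$2\|y-h_b\|_\infty\ge2-9\gamma>2\varepsilon .$$

Finally, $w\ge m/(2C_0r)$ gives $rw^{3/2}\ge(2C_0)^{-3/2}m^{3/2}/\sqrt r$.

(iii) By Lemma 2.1 one may assume that $m$ is large in terms of $R$. Put $r=3$, $w=\lfloor m/(3C_0)\rfloor$ and $\Delta=\lceil24R^2\rceil$, and set the unused inputs to zero. Draw $B_i$ and $s_i$ as above. Place the three elements of $B_i$ in the three rows to obtain a transversal $\Gamma_i$, and let

$$b=\frac{2R}{\Delta w}\sum_is_i\chi_{\Gamma_i}.$$

By Hoeffding's inequality, $|b|\le1$ everywhere except with probability at most $2\cdot8^we^{-3w}$. Fix an outcome for which $|b|\le1$ and $\mathcal E$ exists.

Let $\bar D(k)\subset[w]$ be the symmetric difference of the three rows of $D(k)$. Define a linear functional on polynomials by

$$\widetilde{\mathsf M}e^{ik\cdot x}=\begin{cases}\mathcal E(\bar D(k)),&k\in\mathcal L,\\0,&k\notin\mathcal L.\end{cases}$$

Then $\widetilde{\mathsf M}1=1$ and $\widetilde{\mathsf M}h_b=2R$.

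Suppose a circuit has $\|O\|\le R$ and cost at most $\alpha'Nw^{3/2}/4$. By Lemma 4.1(d), the frequencies of $\psi_q$ have $|\bar D(k)|\le\alpha'w$. The matrix $(\widetilde{\mathsf M}e^{i(k-k')\cdot x})$ indexed by them is block diagonal over the cosets of $\mathcal L$. Its blocks have entries $\mathcal E(\bar D(k)\triangle\bar D(k'))$, so it is positive semidefinite. Since $R-y=\|(R-O)^{1/2}\psi_q\|^2$, it follows that $\widetilde{\mathsf M}y\le R$. Thus $y\ne h_b$. □

**Remark 4.5.** For circuits with arbitrary real scales and at most $q$ calls, the same proof gives (ii) with $\log(mqR)$ in place of $\log(mNR)$, and gives (iii) unchanged. The error is then taken over all of $\mathbb R^m$. The proof of (ii) tests one function against one linear functional, so it also applies to averages of outputs of circuits that each meet the cost and readout bounds.

## 5 The critical depth of recurrent maps

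For integers $\Lambda\ge N$ put

$$\ell=\lfloor\Lambda/N\rfloor,\qquad a=-\log\cos\frac\pi{\ell+2}.$$

For $\xi\in\{\pm1\}^m$, let $A_\xi$ be the average of the shifts by $\xi$ and $-\xi$, compressed to functions on the box $\{0,\dots,\ell\}^m$.

Let $\psi(x)=\sum_ke^{ik\cdot x}v_k$ be unit-vector valued, with frequencies in $[-\Lambda/2,\Lambda/2]^m$. Then $\sum_k\|v_k\|^2=1$, and every operator $B$ satisfies

$$\big|\mathsf M\big[\langle\psi,B\psi\rangle e^{iN\xi\cdot x}\big]\big|\le\|B\|\sum_k\|v_k\|\,\|v_{k+N\xi}\|.\tag{5.1}$$

The frequencies in one coset of $N\mathbb Z^m$ fit in a translate of $N\{0,\dots,\ell\}^m$. The last sum is therefore the quadratic form of a direct sum of copies of $A_\xi$, evaluated at the unit vector $(\|v_k\|)_k$.

The next lemma lets the last few inputs select a frequency after the earlier inputs have been stored.

**Lemma 5.1.** *Let $T$ be large in terms of $\ell$, and put $m=\lfloor T/(1+3a)\rfloor$ and $l=T-m$. There are $\xi_z\in\{\pm1\}^m$, for $z\in\{0,1\}^l$, such that the functional*

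$$\mathcal A(y)=2^{-l}\sum_z\mathsf M\big[y(x,\pi z)\cos(N\xi_z\cdot x)\big]$$

*satisfies $|\mathcal A(y)|\le2\|O\|e^{-am}$ for every causal circuit of depth $\Lambda$ on $T$ inputs.*

*Proof.* For uniform $\xi$, the matrix $\mathbb EA_\xi$ is the $m$-th tensor power of half the adjacency matrix of a path on $\ell+1$ vertices. Its norm is $e^{-am}$.

Choose the $\xi_z$ independently. The matrix Hoeffding inequality [19] states that the average of $J$ independent centred self-adjoint $d\times d$ matrices of norm at most $2$ has an eigenvalue exceeding $t$ with probability at most $de^{-Jt^2/32}$. Here $d=(\ell+1)^m$, $t=e^{-am}$ and $J=2^l\ge8^{am}$. Since $8>e^2$, the probability is below $1$ for large $m$. For some choice, then, $2^{-l}\sum_zA_{\xi_z}$ has largest eigenvalue at most $2e^{-am}$.

By causality, $y(x,\pi z)=\langle\psi(x),O_z\psi(x)\rangle$, where $\psi$ does not depend on $z$ and $\|O_z\|\le\|O\|$. Now average (5.1) over $z$. □

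Let $R_\Lambda(F,\varepsilon)$ be the infimum of $\|O\|$ over maps (1.1) of depth at most $\Lambda$ such that $|y_T-F_T|\le\varepsilon$ for all $T$ and all inputs. The number of qubits, the reference state and the constant gate may be chosen freely.

**Theorem 5.2** (Critical depth)**.** *Let $\Lambda\ge4N$ be integers and $0<g<1$. Put*

$$s_+=\max\{1,\tau\log\kappa\},\qquad s_-=\max\Big\{1,\frac{\tau a}{1+3a}\Big\}.$$

*(i) Every $F\in\mathcal F(N,g)$ satisfies $R_\Lambda(F,\varepsilon)/\varepsilon\le\varepsilon^{-s_+-o(1)}$ as $\varepsilon\to0$. If $g\kappa<1$, then for all $\varepsilon>0$,*

$$R_\Lambda(F,\varepsilon)\le\frac{\kappa(1-g)}{1-g\kappa}.$$

*(ii) Some $F\in\mathcal F(N,g)$ satisfies $R_\Lambda(F,\varepsilon)/\varepsilon\ge\varepsilon^{-s_-+o(1)}$. The same bound holds for the largest readout norm in any family of causal circuits of depth $\Lambda$ that approximate all the $F_T$ within $\varepsilon$.*

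*Both exponents equal $\max\{1,(\Lambda_*/\Lambda)^2(1+O(N/\Lambda))\}$, with an absolute implied constant. In particular, the least integer depth at which $R_\Lambda(F,\varepsilon)$ stays bounded as $\varepsilon\to0$ for every $F\in\mathcal F(N,g)$ is $(1+o(1))\Lambda_*$ as $\tau\to\infty$, uniformly in $N$.*

*Proof.* (i) Assume $\varepsilon<1$, put $M=\lceil\tau\log(4/\varepsilon)\rceil$, and choose $f\in(g,1)$. The minimum of independent copies of $H_f$ and $H_{g/f}$ has the law of $H_g$. Define $h'_m=\mathbb E\,h_{H_{g/f}\wedge m\wedge M}$. Then

$$\mathbb E\,h'_{H_f\wedge T}=\mathbb E\,h_{H_g\wedge T\wedge M},$$

which is within $2g^M\le\varepsilon/2$ of $F_T$. By Proposition 3.1, $h'_m$ is the expectation in $\phi(x_1)\otimes\cdots\otimes\phi(x_m)$ of an observable $O_m$ of norm at most $R'=\mathbb E\,\kappa^{H_{g/f}\wedge M}$.

Let $K$ be a power of two. Take $K$ slots of $\Lambda$ qubits each, and a counter modulo $K$. In the reference state every slot holds $\phi$ and the counter is $0$. Let $L=1$, let $S(x)$ apply $R_X(x)^{\otimes\Lambda}$ to the first slot, and let $W_1$ shift the slots cyclically and increment the counter.

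After $m\le K$ steps without a reset, $m$ known slots hold the encoded inputs. Let $O$ act on them as $O_m$ when the counter reads $m\bmod K$. The horizon functions of this map equal $h'_m$ for $1\le m\le K$. Longer horizons contribute an error of at most $(R'+1)f^K$, which is below $\varepsilon/2$ for large $K$.

Letting $f\to1$ gives

$$R_\Lambda(F,\varepsilon)\le\mathbb E\,\kappa^{H_g\wedge M}\le M\kappa\max\{1,(g\kappa)^M\}.\tag{5.2}$$

This is the first claim. The second follows from $\mathbb E\,\kappa^{H_g}=\kappa(1-g)/(1-g\kappa)$.

(ii) For every large $T$ take $\xi_z$ from Lemma 5.1 and put

$$h_T(x,x')=\sum_z\cos(N\xi_z\cdot x)\prod_{i=1}^l\frac{1+(-1)^{z_i}\cos x'_i}2 .$$

The products are nonnegative and sum to $1$, so $h_T\in\mathcal P(T,N)$. Set $h_T=0$ for the remaining $T$, and define $F$ by (1.2).

In $F_T$ only the term $g^{T-1}h_T$ depends on $x_1$, and $\mathcal A$ annihilates the other terms. Thus $\mathcal A(F_T)=g^{T-1}/2$. An approximation within $\varepsilon$ therefore requires

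$$g^{T-1}/2-\varepsilon\le2\|O\|e^{-am}.$$

Taking $T=\lfloor\tau\log(1/(4\varepsilon))\rfloor$ gives

$$\|O\|/\varepsilon\ge e^{am}/2=\varepsilon^{-\tau a/(1+3a)+o(1)}.$$

The readout norm is also bounded away from zero, since $F\neq0$. This proves (ii).

Finally, $\log\kappa$ and $a/(1+3a)$ both equal $\frac{\pi^2N^2}{2\Lambda^2}(1+O(N/\Lambda))$. The last assertion follows because $N/\Lambda_*\to0$ and $R_\Lambda$ is non-increasing in $\Lambda$. □

The map of [12] was proposed as an alternative to recurrent models whose memory is classical. To compare the two, define a *measured machine* of depth $\Lambda$ as follows. At each step it runs a circuit of cost at most $\Lambda$ on the current input and retains only a finite measurement outcome. The circuit may depend on earlier outcomes. The output is the expectation of a function of the outcomes, whose maximum modulus plays the role of $\|O\|$.

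That coherence across $m$ phases can gain a factor $\sqrt m$ is familiar from sensor networks [14]. The next result gives the exact worst case over recurrent maps.

**Corollary 5.3** (Quantum against measured memory)**.** *Consider the maps (1.1) with integer scales, depth $N$, gate $g$ and $\|O\|\le1$. The least integer depth at which measured machines approximate all of them, with readout bounded as the error vanishes, is $(1+o(1))\Lambda_*$ as $\tau\to\infty$. A one-qubit map already requires this depth.*

*Proof.* These maps lie in $\mathcal F(N,g)$. The separate measurements of Proposition 3.1 give a measured machine with the readout bound (5.2). This proves sufficiency.

For necessity take $U(x)=R_X(Nx)$, $\sigma=|0\rangle\langle0|$ and $O=Z$, so that $h_T=\cos(N\sum_tx_t)$. Fix the earlier outcomes of a measured machine. Its next outcome $o$ has probability $p_o(x)=\langle\psi(x),E_o\psi(x)\rangle$, for measurement operators $E_o$.

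Every sum $B=\sum_oc_oE_o$ with $|c_o|=1$ has norm at most $1$. Hence (5.1) with $m=1$ gives

$$\sum_o\big|\mathsf M[p_oe^{iNx}]\big|\le e^{-a}.$$

For a fixed outcome sequence the mean factors over the inputs. Summing over outcomes from the last to the first gives $|\mathsf M[y_Th_T]|\le Re^{-aT}$, where $R$ is the readout bound. Thus $g^{T-1}/2-\varepsilon\le Re^{-aT}$. As before, $R$ is unbounded as $\varepsilon\to0$ whenever $\tau a>1$. □

**Corollary 5.4** (Sampled inputs)**.** *Restrict the inputs to $(2\pi/P)\mathbb Z$, and consider maps with integer scales and depth at most an integer $\Lambda\ge1$. If $P\le\Lambda+1$, every $2\pi$-periodic function of $T$ such inputs with values in $[-1,1]$ is a horizon function with $\|O\|\le1$. If $P\ge\Lambda+2$, then for all large $T$ some such function requires $\|O\|\ge e^{cT}$, where $c>0$ depends only on $\Lambda$.*

*Proof.* If $P\le\Lambda+1$, use $\phi=P^{-1/2}\sum_{j<P}e_j$ in the construction of Theorem 5.2(i). The states $\phi(x)$ at the $P$ grid points are orthonormal, so a diagonal observable suffices.

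If $P\ge\Lambda+2$, repeat Lemma 5.1 with $N=1$, with the mean over the grid, and with two grid points in place of $0,\pi$. Up to a common phase the state has frequencies in $\{0,\dots,\Lambda\}^m$. Two numbers in $\{0,\dots,\Lambda\}$ differ by $0$ or $\pm1$ modulo $P$ only if they do so as integers. Hence (5.1) and the normalisation $\sum_k\|v_k\|^2=1$ persist. A function equal to $\cos(\xi_z\cdot x)$ at the selector value $z$ has $\mathcal A=1/2$, and so needs $\|O\|\ge e^{am}/4$. □

## 6 Unbiased estimation

For a map of depth $N$, horizon sampling has expected cost at most $N/(1-g)$, and the same quantity bounds its total sensitivity [12, Remark 5.3]. Every filter in $\mathcal F(N,g)$ obeys that sensitivity bound, but its cost can be much larger.

An *estimator* here draws an integral circuit independently of the inputs, runs it, and returns a number in $[-2,2]$.

**Corollary 6.1.** *There are absolute constants $c,C>0$ such that the following holds for $\tau\ge2$. For every $F\in\mathcal F(N,g)$ and every $T$, the value $F_T$ has an exactly unbiased estimator of expected cost at most $CN\tau^{3/2}$. For some $F\in\mathcal F(N,g)$ and every $T\ge\tau$, each exactly unbiased estimator has expected cost at least $cN\tau^{3/2}/\sqrt{\log(N\tau)}$.*

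*Proof.* Draw $m=H_g\wedge T$ and estimate $h_m$ by Proposition 3.1 with $\Lambda=\lceil\pi N\sqrt{m/\log2}\,\rceil$, so that $\kappa^m\le2$. The expected cost is $O(N\,\mathbb EH_g^{3/2})=O(N\tau^{3/2})$.

For the converse let $m=\lceil\tau\rceil$, and let $h$ be the function used in Theorem 4.4(ii) for $R=2e$ and $\varepsilon=1/2$. Put $h_j=0$ for $j<m$, and let $h_j$ be $h$ applied to the last $m$ inputs for $j\ge m$. Then $F_T=g^{m-1}h$ for $T\ge m$, and $g^{m-1}\ge1/e$.

Set the earlier inputs to zero, and consider an unbiased estimator of expected cost $\bar Q$. Replace its value by zero whenever the circuit drawn costs more than $12\bar Q$. This happens with probability at most $1/12$, so the expectation changes by at most $1/6$. Division by $g^{m-1}$ gives an average of circuits of cost at most $12\bar Q$ and readout norm at most $2e$ that is within $e/6<1/2$ of $h$. Theorem 4.4(ii) and Remark 4.5 complete the proof. □

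## 7 Concluding remarks

Once the readout is bounded, the frequency set does not determine what a re-uploading model can represent. With a readout of polynomial size, covering $\mathcal P(m,N)$ takes a factor of order $\sqrt{m/\log(mN)}$ more rotations than its spectrum suggests. For recurrent maps the corresponding factor is $\pi\sqrt{\tau/2}$. Separate phase estimation of each input attains both. Quantum memory therefore gives no leading-order saving on the hardest filters, although it saves the entire factor on a one-qubit example.

Three questions are left open. For fixed $R>1$ and fixed $\varepsilon\in(0,1)$, the bounds of Theorem 4.4 differ by a factor $\sqrt{\log(mN)}$. The leading constant is determined only for causal circuits. The effect of an input-dependent gate on $\Lambda_*$ is also not determined.
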